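\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LP}{\mathtt{LP}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\regret}{\mathtt{Regret}}
\newcommand{\rew}{\mathtt{Rew}}
\newcommand{\con}{\mathtt{Con}}
\newcommand{\loss}{\mathtt{Loss}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\ALG}{\texttt{CautiousBwK}}

\title{Bandits with knapsacks:\\ the optimal regret constant at degenerate budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
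We study bandits with knapsacks, where each pull yields a random reward and consumes random amounts of several limited resources. We ask for the analogue of the Lai--Robbins theorem: the best constant in front of $\ln T$ in the regret against the optimal dynamic policy. The difficult case is that of \emph{degenerate} budgets. There the linear relaxation has several dual solutions, and it can overestimate the benchmark by order $\sqrt T$.

We determine the constant for any number of resources and all budget ratios, on an open and dense set of outcome distributions. One algorithm attains it, and no consistent algorithm improves on it in the local minimax sense. At degenerate budgets the constant has a new form. Exploration is charged at a random dual price, some alternatives must be ruled out at only half the usual rate, and the remaining exploration solves a sequential decision problem driven by Brownian motions. When all resources bind, this problem reduces to a convex program.
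\end{abstract}

\section{Introduction}

A multi-armed bandit algorithm has to try inferior arms in order to learn that they are inferior. For the basic stochastic problem, the cost of doing so is known exactly. An algorithm that does well on all instances must pull each inferior arm about $(\ln T)/K$ times in $T$ rounds, where $K$ is the KL divergence from this arm to the nearest distribution that would make it optimal. This many pulls also suffice \cite{LR85,BK96,HT10}.

In \emph{bandits with knapsacks} (BwK), pulls also consume limited resources, such as the inventory of a seller or the money of a bidder \cite{BKS18}. Worst-case regret for BwK is well understood. With random consumption of several resources, logarithmic regret bounds are known when the linear relaxation is non-degenerate \cite{FJ15,LSY21}. These bounds do not identify the optimal constant.

This paper finds the optimal constant, and is mainly about budgets that are degenerate: the optimal plan exhausts more resources than it has arms. Such budgets arise whenever supply is matched to a plan. A seller who stocks the expected demand at one price, plus a margin of order $\sqrt T$, runs out of time and of goods at about the same moment. Chance then decides which resource is the bottleneck. The linear relaxation does not see this, and its error of order $\sqrt T$ is far larger than the regret we want to measure.

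\subsection{Problem formulation: BwK}

There are $k$ arms and $d$ resources, the first of which is time. An \emph{instance} $p$ consists of an unknown distribution $p_a$ for each arm $a$. A pull of $a$ draws an independent \emph{outcome} from $p_a$: a reward in $[0,1]$ and a consumption vector in $[0,1]^d$ whose first coordinate is $1$. Their means are $\mu_a$ and $c_a$. The algorithm observes the outcome. The budget vector is
\[ B=Tb+\sqrt T\,u, \]
where $b\in(0,\infty)^d$ and $u\in\R^d$ are fixed and known, with $b_1=1$ and $u_1=0$. A run ends after $T$ pulls, or when the algorithm chooses to stop, or when a pull overdraws some resource. An overdrawing pull earns nothing.

\xhdr{Benchmark.}
Let $\OPT(p)$ be the largest expected total reward of a policy that knows $p$. Then $\regret(p)$ is $\OPT(p)$ minus the expected total reward of the algorithm.

\xhdr{Linear relaxation.}
For each resource $j$, introduce a \emph{slack} with $\mu_j=0$ and $c_j=e_j$. Arms and slacks together are called \emph{columns}. For a budget vector $v$, let $\LP_p(v)$ denote the following program, and also its value:
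\[ \textstyle \text{maximize } \sum_i x_i\mu_i \quad\text{subject to}\quad \sum_i x_ic_i=v,\quad x\in\R_+^{k+d}. \]
The \emph{gap} of column $i$ at $\lambda\in\R^d$ is $\Delta_\lambda(i)=\lambda\cdot c_i-\mu_i$. The column is \emph{tight} if its gap is zero. A \emph{price} is a vertex of the dual polyhedron $\{\lambda:\Delta_\lambda(i)\ge0 \text{ for all } i\}$.

\xhdr{Generic instances.}
An instance is \emph{generic} if:
\begin{itemize}
\item[(G1)] each arm has $\mu_a\in(0,1)$, and its consumption of resources $2,\dots,d$ has a nonsingular covariance matrix;
\item[(G2)] any $d+1$ of the $k+d$ vectors $(\mu_i,c_i)$ are linearly independent.
\end{itemize}
These conditions do not involve the budgets. They define an open and dense set in the topology of weak convergence, which we metrize by the largest Wasserstein distance between corresponding arms. An algorithm is \emph{consistent} if its regret is at most $T^{o(1)}$ on each generic instance.

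For generic $p$, the program $\LP_p(b)$ has a unique solution $x^*$. Let $I$ be its support, and call the columns in $I$ \emph{active}. Let $V$ be the set of prices that minimize $\lambda\cdot b$. The budget is \emph{degenerate} if $|I|<d$, or equivalently $|V|>1$.

\subsection{Our contributions}

Fix a generic instance $p$. The optimal constant is the value of a one-player game, which has three ingredients.

\xhdr{Exploration.}
A \emph{weight vector} $w$ assigns a positive number $w_a$ to each inactive arm. It stands for $w_a\ln T$ pulls. The instances that these pulls cannot rule out are
\[ \textstyle Q(w)=\{q:\ q_a=p_a \text{ for all active arms } a,\ \ \sum_{a \text{ inactive}} w_a\KL(p_a\|q_a)<1\}. \]
The \emph{reach} of an active arm $a$ is the amount of this arm on which all of them agree:
\[ y_a(w)=\inf\{x_a:\ x \text{ is optimal for } \LP_q(b),\ q\in Q(w)\}\ \in[0,x^*_a]. \]
Call $w$ \emph{conclusive} if $y_a(w)=x^*_a$ for all active arms $a$.

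\xhdr{Noise.}
For each active arm $a$, let $W_a$ be an independent Brownian motion in $\R^d$ with the covariance of that arm's consumption. Let $\Pi$ be the orthogonal projection whose kernel is the span of $\{c_i:i\in I\}$. If $y_a>0$ for all active arms, define the \emph{forecast}
\[ Z(y)=\Pi\sum_{a\text{ active}}\frac{x^*_a}{y_a}\,W_a(y_a). \]
It extrapolates the excess consumption in the first $y_aT$ pulls of each arm to the whole run. Let $\Lambda$ be the price in $V$ that minimizes $\lambda\cdot(u-Z(x^*))$. It is almost surely unique.

\xhdr{Cost.}
For a price $\lambda$ and an arm $a$ that is not tight at $\lambda$, let
\[ K_a(\lambda)=\inf\{\KL(p_a\|q_a):\ \E_{q_a}[\text{reward}-\lambda\cdot\text{consumption}]\ge0\}. \]
Define
\[ \cost(w,\lambda)=\sum_{\text{arms } a:\ \Delta_\lambda(a)>0}\Delta_\lambda(a)\,\max\Big\{w_a,\ \frac1{2K_a(\lambda)}\Big\}. \]

In the \emph{exploration game}, the player chooses distinct weight vectors $w^1\le w^2\le\cdots$ one at a time. After choosing a non-conclusive $w$, she observes $Z(y(w))$ if all reaches are positive, and nothing otherwise. She must eventually choose a conclusive $w$, and then pays $\cost(w,\Lambda)$. Let $C^*(p)$ be the infimum of her expected payment over strategies that use finitely many weight vectors.

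A sequence of generic instances $(p^T)$ is \emph{admissible} for $p$ if $p^T\to p$ and each $p^T$ has the same active columns as $p$. The constant sequence is an example.

\begin{theorem}\label{thm:main}
Fix any $k,d,b,u$.
\begin{itemize}
\item[(a)] There is an algorithm, \ALG, such that for every generic $p$ and every admissible sequence,
\[ \limsup_{T\to\infty}\regret(p^T)/\ln T\le C^*(p)<\infty . \]
\item[(b)] For every consistent algorithm and every generic $p$, some admissible sequence satisfies
\[ \liminf_{T\to\infty}\regret(p^T)/\ln T\ge C^*(p). \]
If $p$ has only one active arm, or if $|V|=1$, one can take $p^T=p$.
\end{itemize}
\end{theorem}

The game simplifies in two cases. Together they cover all budgets when $d=2$.

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[(a)] If $V=\{\lambda\}$, then $C^*(p)=\sum_{a\text{ inactive}}\Delta_\lambda(a)/K_a(\lambda)$.
\item[(b)] If $x^*$ exhausts every resource, then $C^*(p)$ is the value of the convex program
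\[ \textstyle \inf_w\ \E[\cost(w,\Lambda)]\quad\text{subject to}\quad \sum_a w_a\KL(p_a\|q_a)\ge1, \]
with one constraint for each $q$ that agrees with $p$ on the active arms and for which $x^*$ is not the unique solution of $\LP_q(b)$.
\end{itemize}
\end{corollary}

For an example, take $d=k=2$ and $b=(1,\beta)$. Suppose arm $1$ consumes the second resource with mean $\beta$ and variance $\sigma^2$. Suppose arm $2$ earns less than arm $1$, both per round and per unit of this resource. Then $V$ consists of $\lambda=(\mu_1,0)$ and $\lambda'=(0,\mu_1/\beta)$. Let $K$ be the least KL divergence needed to make arm $2$ as good as arm $1$ in both respects. With $\Phi$ the standard normal distribution function,
\[ C^*(p)=\Phi\big(\tfrac{u_2}\sigma\big)\,\Delta_\lambda(2)\max\Big\{\frac1K,\frac1{2K_2(\lambda)}\Big\}
+\Phi\big(-\tfrac{u_2}\sigma\big)\,\Delta_{\lambda'}(2)\max\Big\{\frac1K,\frac1{2K_2(\lambda')}\Big\}. \]

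\subsection{Discussion}

The form of $C^*$ has a simple explanation. Noise in the active arms leaves a residual problem of size about $\sqrt T$. The price $\Lambda$ of this problem determines what every earlier pull has cost. A mistake in the residual problem loses only about $\sqrt T$, so an error probability of $T^{-1/2}$ is tolerable. This gives the factor $\frac12$. Mistakes of order $T$ must be ruled out at the full rate, and before $\Lambda$ is known. However, pulls on which all plausible instances agree can be made first, and they give partial information about $\Lambda$.

Part (b) of the theorem uses nearby instances for the reason familiar from superefficient estimation. An algorithm tailored to one instance knows its means exactly, so it can tell noise from drift in a way that no algorithm can do on a whole neighborhood.

The result is asymptotic and information-theoretic, and we make no claim about running time. Condition (G1) excludes arms whose use of some resource other than time is deterministic. Condition (G2) excludes exact ties.

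\section{Our algorithm: \ALG}\label{sec:alg}

Write $\ell=\ln T$. After $t$ pulls, let $n_t$ be the vector of pull counts and $B_t$ the remaining budget. The \emph{size} of a budget vector is $s(v)=\min_jv_j$, and $s_t=s(B_t)$.

\xhdr{Confidence sets.}
Fix a grid on the outcome space with at most $\ell^{1/10}$ points and mesh $o(1)$. Let $[q_a]$ be the distribution $q_a$ rounded to the grid. Let $\hat p_{a,m}$ be the empirical distribution of the first $m$ rounded outcomes of arm $a$. With $m_a=\min(n_{t,a},\lfloor\ell^2\rfloor)$, define
\[ \textstyle \mathcal C_t=\{q:\ \sum_a m_a\KL(\hat p_{a,m_a}\|[q_a])\le\ln s_t+\sqrt\ell\,\}. \]
The confidence level follows the size of the remaining problem.

We use two estimates. First, apply Hoeffding's inequality with deviation $\ell^{-1/5}$ to each grid point. This gives a sequence $\delta_T\to0$, the same for all instances, such that with probability $1-e^{-\Omega(\ell^{1/10})}$,
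\begin{equation}\label{eq:emp}
\hat p_{a,m}\text{ is within $\delta_T$ of the true distribution, for all $a$ and all }m\in[\sqrt\ell,\ell^2].
\end{equation}
Second, let $Y$ be the maximum over all $(m_a)$ of the sum in the definition of $\mathcal C_t$, evaluated at the true instance. Let $S=e^{Y-\sqrt\ell}$. The true instance lies in $\mathcal C_t$ whenever $s_t\ge S$. For large $T$ there are at most $e^{\sqrt\ell/2}$ tuples of sample sizes and empirical distributions, and a tuple whose sum equals $z$ has probability at most $e^{-z}$. Hence $\Pr[S>s]\le e^{-\sqrt\ell/2}/s$, and
\begin{equation}\label{eq:S}
\E[\min(S,T)]=O(1).
\end{equation}

\xhdr{Cautious policies.}
Given $\kappa\in[\frac1\ell,\frac1{2d}]$, call arm $a$ \emph{approved} at time $t$ if $x_a\ge\kappa s_t$ for every $q\in\mathcal C_t$ and every solution $x$ of $\LP_q(B_t)$. A policy is \emph{cautious} if it obeys the following rules for some such $\kappa$. It pulls only arms that are approved or have fewer than $\ell^2$ pulls. It stops exactly when $s_t\le\ell^{3/4}$ or there is no such arm.

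\xhdr{The algorithm.}
Pull each arm $\lceil\sqrt\ell\rceil$ times; call this the \emph{pilot}. Among the generic instances within $\delta_T$ of the resulting empirical distributions, let $\mathcal P$ be the set of those with the fewest active columns. Discard the pilot data, and lower each initial budget by $k\lceil\sqrt\ell\rceil$. For these budgets, run a cautious policy whose worst regret over $\mathcal P$ is within $1$ of the infimum over cautious policies. If $\mathcal P$ is empty, run any cautious policy.

We will show that every cautious policy has polylogarithmic regret, so a misleading pilot does little harm. We will also show that some cautious policy attains $C^*(p)$ near $p$.

\section{Analysis: proof of Theorem~\ref{thm:main}}

Both bounds rest on Lemma~\ref{lm:linear}, which expresses regret through the gaps at one random price, up to $o(\ell)$. It never describes the optimal policy. Instead it compares different runs on the same per-arm outcome sequences, a coupling used in \cite{Sli13}.

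\xhdr{Notation.}
We write $|\cdot|$ for the $\ell_1$-norm, and ``w.h.p.'' for ``with probability $1-o(1)$''. Hidden constants may depend on $p,b,u$, but not on $T$. To accommodate the pilot, we allow the budgets to be lowered by $o(\sqrt T)$.

\subsection{The linear program}

Let $p$ be generic. By (G1), all mean consumptions are positive, so $\LP_p(v)=O(s(v))$. By (G2), the columns tight at any one vector $\lambda$ have linearly independent $c_i$. We record some consequences.

Each price has exactly $d$ tight columns. One of them is an arm, so $\lambda_1<1$. Thus the outcome with reward $1$ that consumes only time is strictly profitable at every price. Mixing in this outcome shows $K_a(\lambda)<\infty$, and Pinsker's inequality shows $K_a(\lambda)>0$. Independence of the tight columns also gives, for every price $\lambda$ and every $z\in\R^{k+d}$,
\begin{equation}\label{eq:sharp}
\textstyle |z|=O\big(|\sum_iz_ic_i|+\sum_i|z_i|\,\Delta_\lambda(i)\big).
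\end{equation}

The program $\LP_p(v)$ has a unique solution $x(v)$. It exhausts some resource and uses at most $d$ arms. So the \emph{greedy arm}, the one with the largest $x_a(v)$, has $x_a(v)\ge s(v)/d$.

The dual optimal face is bounded because $b>0$. Let $\lambda\in V$, and let $i\notin I$ be tight at $\lambda$. Moving along an edge of this face leads to a price $\lambda'\in V$ at which $i$ is not tight, while the other tight columns of $\lambda$ remain tight. In particular, each inactive column has a positive gap at some price in $V$.

Differences of prices in $V$ lie in the range of $\Pi$. This range equals $\Pi(\{0\}\times\R^{d-1})$, since the kernel contains a vector with first coordinate $1$. So each $\Pi W_a(y)$ with $y>0$ is a nondegenerate Gaussian on the range. It follows that $\Lambda$ is almost surely unique, and takes each value in $V$ with positive probability.

For instances near $p$, prices are uniformly bounded, and a limit of such prices is a price of $p$. Hence nearby instances have prices with the same tight sets, and these prices are Lipschitz in the means. We identify prices that have the same tight set. Finally, for arbitrary instances, the solution set of $\LP_q(v)$ is upper semicontinuous in $(q,v)$ when $v>0$. We also need a version of this fact at small sizes.

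\begin{claim}\label{cl:local}
Let $q$ be an instance with columns $(\mu_i,c_i)$ and positive mean consumptions. Suppose that the gaps at some $\lambda$ vanish on a set $J$ of columns with independent $c_i$, and are positive elsewhere. Let the means of $q'$ tend to those of $q$. Let $v>0$ satisfy $v=\sum_{i\in J}z_ic_i+o(s(v))$, with $z\ge0$ supported on $J$. Then every solution $x$ of $\LP_{q'}(v)$ satisfies $|x-z|=o(s(v))$.
\end{claim}
\begin{proof}
Write $s=s(v)$. The arm coordinates of $x$ and $z$ are $O(s)$, so $\sum_ix_ic_i=v+o(s)$. The arm part of $z$, scaled by $1-o(1)$, is feasible for $q'$ and earns $\lambda\cdot v-o(s)$. Therefore $\sum_ix_i\Delta_\lambda(i)=\lambda\cdot v-\sum_ix_i\mu_i+o(s)=o(s)$. So $x$ is $o(s)$ outside $J$, and independence gives the rest.
\end{proof}

\begin{corollary}\label{cor:greedy}
If the means of $q'$ are close enough to those of $p$, then for all $v>0$, the greedy arm $a$ of $\LP_p(v)$ has $x_a\ge s(v)/(2d)$ in every solution $x$ of $\LP_{q'}(v)$.
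\end{corollary}
\begin{proof}
Otherwise take a sequence of counterexamples in which the programs $\LP_p(v)$ share an optimal price. Apply Claim~\ref{cl:local} with $q=p$ and $z=x(v)$.
\end{proof}

\begin{claim}\label{cl:conclusive}
\begin{itemize}
\item[(a)] A vector $w$ is conclusive if and only if $x^*$ is the unique solution of $\LP_q(b)$ for each $q\in Q(w)$. Equivalently, each such $q$ admits a vector $\lambda$ whose gaps vanish on $I$ and are positive elsewhere.
\item[(b)] There is a constant $M_0$ such that $w$ is conclusive whenever all its entries are at least $M_0$.
\item[(c)] For each $\eps>0$ there is $\zeta>0$ with the following property. If $w$ is not conclusive and its entries are at least $\eps$, then $y_a(w)\le x_a^*-\zeta$ for some active arm $a$. If no slack is active, then in fact $y_a(w)=0$ for some active arm.
\end{itemize}
\end{claim}
\begin{proof}
Apply the data-processing inequality to the event that a given coordinate of the consumption is at least half its mean under $p_a$. It shows that a bound on $\KL(p_a\|q_a)$ gives a positive lower bound on the mean consumptions of $q_a$.

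(a) The plan $x^*$ exhausts some resource $j^*$, and every arm of $q$ consumes $j^*$. So a feasible solution that dominates $x^*$ on the arms equals $x^*$. The second formulation is strict complementarity.

(b) The average of the prices in $V$ has positive gaps outside $I$. By Pinsker's inequality, they stay positive for all $q\in Q(w)$ if $M_0$ is large.

(c) Some $q\in Q(w)$ has an optimal vertex $x\ne x^*$. The columns in its support are independent, so this support cannot contain $I$. If it misses an active arm, that arm has reach $0$. Otherwise $x$ exhausts a resource $j$ that $x^*$ does not. Suppose $x\ge(1-\theta)x^*$ on the arms. The difference uses at most $\theta b_{j^*}$ of resource $j^*$, so it has norm $O_\eps(\theta)$. For small enough $\theta=\theta(\eps)$, this is too little to exhaust $j$. Hence $x_a<(1-\theta)x_a^*$ for some active arm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
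If $V=\{\lambda\}$, then $\lambda$ is the only vector tight on $I$. By Claim~\ref{cl:conclusive}(a), $w$ is conclusive exactly when $w_a\ge1/K_a(\lambda)$ for all inactive $a$. This gives (a). In case (b), Claim~\ref{cl:conclusive}(c) shows that the player observes nothing before her last move.
\end{proof}

\subsection{Regret at a random price}

In this subsection the true instance is the $T$-th member of an admissible sequence. Means, prices and $x(\cdot)$ refer to the true instance.

\xhdr{Stacks.}
Draw in advance an i.i.d.\ \emph{stack} of outcomes for each arm. The $m$-th pull of the arm reveals the $m$-th entry. For a count vector $n$, let $\rew(n)$ and $\con(n)$ be the total reward and consumption of the first $n_a$ entries of each stack $a$. Put $B(n)=B-\con(n)$ and $\bar n=(n,B(n))\in\R^{k+d}$. Call $n$ \emph{feasible} if $B(n)\ge0$. Define
\[ H=\max_{n\text{ feasible}}\rew(n),\qquad \loss(n)=H-\rew(n),\qquad D_\lambda(n)=\sum_i\bar n_i\Delta_\lambda(i). \]
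Clearly $\OPT\le\E[H]$. Let $\err(n,n')$ be the norm of
\[ \textstyle (\rew,\con)(n)-(\rew,\con)(n')-\sum_a(n_a-n_a')(\mu_a,c_a). \]
The definitions give, for all count vectors and all prices,
\begin{align}
\textstyle\sum_i(\bar n_i-\bar n'_i)\,c_i&=O(\err(n,n')),\label{eq:cols}\\
\rew(n')-\rew(n)&=D_\lambda(n)-D_\lambda(n')+O(\err(n,n')).\label{eq:rew}
\end{align}
The \emph{clean event} is that $\err(n,n')=O(\sqrt{\ell\,|n-n'|})$ for all $n,n'$ with entries at most $2T$. By Hoeffding's inequality and a union bound over intervals of the stacks, it has probability $1-O(T^{-2})$.

\begin{claim}\label{cl:clean}
On the clean event, for feasible $n,n'$ and any price $\lambda$:
\begin{itemize}
\item[(a)] $\err(n,n')=O(\sqrt{\ell\,(D_\lambda(n)+D_\lambda(n')+\ell)})$, and $\loss(n)=O(D_\lambda(n)+\ell)$;
\item[(b)] if $n'\ge n$, then $|n'-n|=O(s(B(n))+\ell)$;
\item[(c)] $|\bar n-Tx^*|=O(\loss(n))+o(T)$.
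\end{itemize}
\end{claim}
\begin{proof}
(a) By \eqref{eq:sharp} and \eqref{eq:cols}, $|n-n'|=O(D_\lambda(n)+D_\lambda(n')+\sqrt{\ell|n-n'|})$. Solving for $|n-n'|$ gives the first bound. For the second, use \eqref{eq:rew} with $n'$ attaining $H$.

(b) The scarcest resource gives $|n'-n|=O(s(B(n))+\err(n,n'))$.

(c) Take $\lambda\in V$. Scaling $Tx^*$ by $1-o(1)$ shows $H\ge\lambda\cdot B-o(T)$. By \eqref{eq:rew} with $n'=0$, we get $D_\lambda(n)\le\loss(n)+o(T)$. Apply \eqref{eq:sharp} to $\bar n-Tx^*$.
\end{proof}

Let $n^*_a=\lfloor Tx^*_a\rfloor$. Let $\Lambda_T$ be the price in $V$ that minimizes $D_\lambda(n^*)=\lambda\cdot B(n^*)$. By the central limit theorem, $\Lambda_T$ converges in law to $\Lambda$. If $|V|>1$, then its \emph{margin} over the second-best price, divided by $\sqrt T$, converges in law to a positive random variable.

\begin{claim}\label{cl:identify}
W.h.p., the following holds for all feasible $n$ and all prices $\lambda$. If $D_\lambda(n)\le T^{1/3}$, then $\lambda=\Lambda_T$, and $\bar n_i\ge\sqrt T/\ell$ for every column $i$ tight at $\lambda$.
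\end{claim}
\begin{proof}
Assume the clean event, and a margin of at least $2\sqrt{T/\ell}$. For $\lambda'\in V$, \eqref{eq:rew} with $n'=0$ gives $(\lambda-\lambda')\cdot B\le o(T)$. So $\lambda\in V$. The coordinates of $\bar n^*$ outside $I$ are $O(\sqrt{\ell T})$. Hence \eqref{eq:sharp} gives $|\bar n-\bar n^*|=O(\sqrt{\ell T})$, which settles the columns in $I$. It also shows $\err(n,n^*)=O(T^{1/3})$. By \eqref{eq:rew},
\[ D_{\lambda'}(n)=D_{\lambda'}(n^*)-D_\lambda(n^*)+O(T^{1/3})\qquad\text{for all }\lambda'\in V. \]
The left side is nonnegative, so $\lambda=\Lambda_T$. Moreover, $D_{\lambda'}(n)\ge\sqrt{T/\ell}$ for all other $\lambda'\in V$. For a tight column $i\notin I$, take the neighboring price $\lambda'\in V$ at which only $i$ ceases to be tight. Then $D_{\lambda'}(n)=O(\bar n_i+D_\lambda(n))$, which gives the bound on $\bar n_i$.
\end{proof}

A pull of arm $a$ at time $t$ is \emph{$\kappa$-safe} if $x_a(B_t)\ge\kappa s_t$. The next lemma says that safe pulls are free at the price that prevails at the end of the run. Let
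\[ \textstyle h_\lambda(v)=\lambda\cdot v-\LP(v)=\sum_ix_i(v)\Delta_\lambda(i). \]

\begin{lemma}\label{lm:backward}
There is a constant $c>0$ with the following property. Let $B_{t'}\ge0$, and let $\lambda$ be an optimal price for $B_{t'}$. For $t<t'$, let $e_t$ be $1+\err(n_t,n_{t'})$ plus the number of pulls at times in $[t,t')$ that are not $\kappa$-safe. If $e_t\le c\kappa s_t$ for all $t<t'$, then all safe pulls before $t'$ are tight at $\lambda$, and $h_\lambda(B_t)=O(e_t)$.
\end{lemma}
\begin{proof}
Use backward induction on $t$. Suppose all safe pulls in $(t,t')$ are tight. Let $a_r$ be the arm pulled at time $r$, and let $\lambda'$ be optimal for $B_t$. We have $(\lambda-\lambda')\cdot B_{t'}\le0$, and $(\lambda-\lambda')\cdot c_a\le\Delta_\lambda(a)$ for all $a$. Therefore
\[ h_\lambda(B_t)\le(\lambda-\lambda')\cdot(B_t-B_{t'})\le\sum_{t\le r<t'}\Delta_\lambda(a_r)+O(\err(n_t,n_{t'}))=O(e_t). \]
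If the pull at time $t$ were safe and not tight, then $h_\lambda(B_t)=\Omega(\kappa s_t)$. This is impossible for small $c$.
\end{proof}

\begin{corollary}\label{cor:crude}
There is a constant $C$ such that the following holds on the clean event. If a run makes at most $U$ unsafe pulls before time $t'$, and $s_{t'}\ge C(U+\ell)/\kappa^2$, then $\loss(n_{t'})=O(s_{t'})$.
\end{corollary}
\begin{proof}
By Claim~\ref{cl:clean}(b), $e_t=O(U+\sqrt{\ell s_t})$, so the lemma applies. Then $D_\lambda(n_{t'})=O(U)+\LP(B_{t'})=O(s_{t'})$. Use Claim~\ref{cl:clean}(a).
\end{proof}

To reach precision $o(\ell)$ we need better concentration near the end of a run. Given a policy, let $\tau$ and $t^\circ$ be the first times at which $s_t\le\ell^{3/2}$ and $s_t\le\ell^{3/4}$, respectively. The stack entries unread at time $\tau$ are fresh samples. So w.h.p.,
\begin{equation}\label{eq:window}
\err(n,n')=O\big(\sqrt{\ell^{1/4}|n-n'|}\big)\quad\text{whenever } n-n_\tau \text{ and } n'-n_\tau \text{ lie in } [0,\ell^2]^k.
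\end{equation}

\begin{corollary}\label{cor:fine}
Let $\kappa$ be constant. Suppose that w.h.p.\ a policy reaches $t^\circ$ using only safe pulls, except for $O(\ell)$ pulls before $\tau$. Then w.h.p.\ $\Lambda_T$ is optimal for $B_{t^\circ}$, all its safe pulls are tight at $\Lambda_T$, and $h_{\Lambda_T}(B_t)=o(s_t)$ for all $t\le t^\circ$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lm:backward} with $t'=t^\circ$. For $t<\tau$ we have $e_t=O(\ell+\sqrt{\ell s_t})=o(s_t)$. For $t\ge\tau$, Claim~\ref{cl:clean}(b) shows that \eqref{eq:window} applies. Repeating the proof of that claim with \eqref{eq:window} gives $|n_{t^\circ}-n_t|=O(s_t)$, so $e_t=O(\sqrt{\ell^{1/4}s_t})=o(s_t)$. The price $\lambda$ in the lemma has $D_\lambda(n_{t^\circ})=O(\ell)$, so it equals $\Lambda_T$ by Claim~\ref{cl:identify}.
\end{proof}

\begin{lemma}\label{lm:linear}
W.h.p., all feasible $n$ simultaneously satisfy
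\[ \loss(n)=(1+o(1))\,D_{\Lambda_T}(n)+o(\ell). \]
Moreover, $\OPT=\E[H]-o(\ell)$.
\end{lemma}
\begin{proof}
Write $D=D_{\Lambda_T}$. Consider the policy that knows the true instance and pulls the greedy arm until time $t^\circ$. All its pulls are $\frac1d$-safe. By Corollary~\ref{cor:fine}, w.h.p.\ its final counts $n^\circ$ have $D(n^\circ)=O(\ell^{3/4})$.

Let $n$ be feasible. If $D(n)\ge\ell^{5/4}$, then \eqref{eq:rew} and Claim~\ref{cl:clean}(a) give $\rew(n^\circ)-\rew(n)=(1+o(1))D(n)$.

Now let $D(n)<\ell^{5/4}$. We show that $n\ge n_\tau$. If not, there is a first time $t<\tau$ at which the policy pulls an arm $a$ with $n_{t,a}=n_a$. Then $n\ge n_t$. The vector $z=(n-n_t,B(n))-x(B_t)$ satisfies
\[ \textstyle |\sum_iz_ic_i|=O(\sqrt{\ell s_t})=o(s_t),\qquad \sum_i|z_i|\Delta_{\Lambda_T}(i)\le D(n)+h_{\Lambda_T}(B_t)=o(s_t). \]
So $|z|=o(s_t)$ by \eqref{eq:sharp}. This contradicts $|z_a|\ge s_t/d$.

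Thus $n\ge n_\tau$, and $|n-n_\tau|=O(\ell^{3/2})$ by Claim~\ref{cl:clean}(b). Now \eqref{eq:window} gives $\err(n,n^\circ)=O(\ell^{7/8})$, so $\rew(n^\circ)-\rew(n)=D(n)+o(\ell)$.

Apply the two cases to a vector attaining $H$. They show that $\loss(n^\circ)=o(\ell)$ w.h.p., and the first statement follows. By Corollary~\ref{cor:crude}, $\loss(n^\circ)=O(\ell)$ on the whole clean event. So $\E[\loss(n^\circ)]=o(\ell)$, which gives the second statement.
\end{proof}

\subsection{The upper bound}

The \emph{loss} of a run is $\loss(N)$, where $N$ counts its rewarded pulls. Regret is at most the expected loss.

\begin{lemma}\label{lm:cautious}
Let the true instance follow an admissible sequence. There is a constant $C_0$ such that some arm is approved whenever $s_t\ge S$ and all arms have at least $C_0\ell$ pulls. Suppose a cautious policy makes at most $U$ unapproved pulls while $s_t\ge S$. Then, on the clean event, its loss is
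\[ O\big((U+\ell)/\kappa^2+\min(S,T)\big). \]
In particular, every cautious policy has regret $O(\ell^4)$.
\end{lemma}
\begin{proof}
If $s_t\ge S$, the true instance is in $\mathcal C_t$, so approved pulls are safe. Suppose also that all arms have $C_0\ell$ pulls. By Pinsker's inequality, all instances in $\mathcal C_t$ then have means within $O(C_0^{-1/2})+o(1)$ of those of $p$. For large $C_0$, Corollary~\ref{cor:greedy} provides an approved arm.

So the policy continues at least until the first time $t'$ with $s_{t'}\le1+\max\{S,\,C(U+\ell)/\kappa^2\}$. Apply Corollary~\ref{cor:crude}, or Claim~\ref{cl:clean}(b) if $t'=0$. For the last statement, use $U=O(\ell^2)$, $\kappa\ge1/\ell$ and \eqref{eq:S}.
\end{proof}

\begin{lemma}\label{lm:tailored}
Let $p$ be generic, $\eps\in(0,1)$ and $\eta_T\to0$. For large $T$, some cautious policy has regret at most $(C^*(p)+O(\eps))\,\ell$ on all generic instances within $\eta_T$ of $p$ that have active set $I$.
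\end{lemma}
\begin{proof}
Let the true instances $p^T$ be an arbitrary sequence of this kind. Since it is arbitrary, all estimates below are uniform over such instances. The policy will depend only on $p$, $\eps$ and $\eta_T$.

By Claim~\ref{cl:conclusive}(b), $C^*(p)$ is finite. Take a deterministic strategy for the game that uses finitely many weight vectors and pays at most $C^*(p)+\eps$ in expectation. Its decision regions are Borel sets of forecasts. Approximating them in measure, we may assume at an extra cost of $\eps$ that they are finite unions of boxes. Their boundaries then have probability zero. Hence, for small enough $\theta>0$, feeding the strategy $Z((1-\theta)y)$ in place of $Z(y)$ costs at most another $\eps$. Fix such a $\theta$.

Choose a constant $\kappa\le\frac1{2d}$ such that $\kappa\le\theta y_a(w)/2$ for every positive reach that the strategy uses. Let $A=\min(\ell,\eta_T^{-1/2})$. Let $M$ be a large constant, chosen below. Consider the following \emph{schedule}, in which greedy arms, prices and divergences are those of $p$.
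\begin{enumerate}
\item Top up each active arm to $M\ell$ pulls. Then repeat the following. Get the strategy's next vector $w$, and top up each inactive arm $a$ to $(1+\eps)w_a\ell$ pulls. If $w$ is conclusive, go to Stage 2. Otherwise pull each active arm $a$ until it has at least $(1-\theta)y_a(w)T$ pulls. If all reaches are positive, report the forecast $-\sqrt T\,\hat\Pi b$. Here $\hat\Pi$ is defined like $\Pi$, but from the empirical mean consumptions $\hat c_a$ of the active arms.
\item Pull the greedy arm until $s_t\le A\sqrt T$. Let $\hat\lambda$ minimize $\lambda\cdot B_t$ over $V$. Top up the arms tight at $\hat\lambda$ to $M\ell$ pulls, and each other arm $a$ to $(1+\eps)\ell/(2K_a(\hat\lambda))$ pulls.
\item Pull the greedy arm until $s_t\le\ell^{3/4}$.
\end{enumerate}
Pulls other than top-ups are called \emph{main}. Our policy follows the schedule as long as each main pull is approved. After the first failure, it pulls an approved arm when there is one and a least-pulled arm otherwise, and it stops as a cautious policy must. This policy is cautious for large $T$.

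\emph{Step 1: the cost of the schedule.}
Run the schedule without checking approval. For $p^T$ we have $b=\sum_{i\in I}x_i^Tc_i^T$ with $x^T\to x^*$. So the reported forecast equals
\[ \textstyle \sqrt T\,\hat\Pi\sum_{a\text{ active}}x_a^T(\hat c_a-c_a^T). \]
By the central limit theorem, these forecasts and $\Lambda_T$ converge jointly to the variables $Z((1-\theta)y(w))$ and $\Lambda$. Thus the last vector $w$ satisfies
\begin{equation}\label{eq:cost}
\E[\cost(w,\Lambda_T)]\le C^*(p)+3\eps+o(1).
\end{equation}

By Kolmogorov's inequality, w.h.p.\ $\err(n,0)\le\sqrt{AT}$ for all $|n|\le T$. The main pulls of Stage 1 are then safe, since $x_a(B_t)=Tx_a^*-n_{t,a}+o(T)$. Before the top-ups of Stage 2, all main pulls are of active arms, and
\begin{equation}\label{eq:cone}
\textstyle B_t=\sum_{i\in I}z_ic_i^T+O(\sqrt{AT}),\qquad z\ge0,
\end{equation}
where $z_a=Tx_a^T-n_{t,a}$ for arms and $z_j=Tx_j^T$ for slacks. This is clear in Stage 1. In Stage 2 it follows by induction. The error term is $o(s_t)$ and $z_a=O(s_t)$, so Claim~\ref{cl:local} applies with $q=p$ and $J=I$. It shows that the greedy arm is active and has $z_a\ge s_t/(2d)\ge1$.

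When $\hat\lambda$ is chosen, $|n_t-n^*|=O(A\sqrt T)$, and the inactive arms have $O(\ell)$ pulls. So on the clean event, the true prices $\lambda,\lambda'\in V$ satisfy
\[ (\lambda-\lambda')\cdot B_t=(\lambda-\lambda')\cdot B(n^*)+O(T^{1/3}). \]
These prices vanish on resources with an active slack, and the other coordinates of $B_t$ are $O(A\sqrt T)$. So using the prices of $p$ changes the left side by $O(\eta_TA\sqrt T)=o(\sqrt T)$. Therefore $\hat\lambda=\Lambda_T$ w.h.p.

All greedy pulls are safe by Corollary~\ref{cor:greedy}, so Corollary~\ref{cor:fine} applies. W.h.p., arms that are not tight at $\Lambda_T$ receive only top-ups. By Lemma~\ref{lm:linear}, the loss is then at most $(1+\eps)\cost(w,\Lambda_T)\,\ell+o(\ell)$.

\emph{Step 2: approval.}
We show that if $M$ is large enough, then for large $T$, the events of Step 1 together with \eqref{eq:emp} imply that all main pulls are approved. Suppose not. Take counterexamples with $M\to\infty$, and with $T$ growing so fast that all error terms above still vanish. Each has a time $t$, a scheduled arm $a$, an instance $q'\in\mathcal C_t$, and a solution of $\LP_{q'}(B_t)$ with $x_a<\kappa s_t$.

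Pass to a subsequence on which the stage, the arm $a$, the current $w$ and $\Lambda_T$ are fixed, and $q'$ converges weakly to some $q$. KL divergence is jointly lower semicontinuous under weak convergence. So $q$ agrees with $p$ on every arm that has been topped up to $M\ell$. Also $(1+\eps)\sum_iw_i\KL(p_i\|q_i)\le1$, so $q\in Q(w)$.

In Stage 1, we may assume $n_t/T\to\nu$, where $\nu$ is supported on the active arms and $\nu\le(1-\theta)y(w)$. Then $B_t/T\to v=b-\sum_i\nu_ic_i>0$. Every solution of $\LP_q(b)$ dominates $y(w)$. So the solutions of $\LP_q(v)$ are obtained from these by subtracting $\nu$, and they have $x_a\ge\theta y_a(w)\ge2\kappa$. Since $s_t\le T$, upper semicontinuity gives a contradiction.

In Stage 2, $w$ is conclusive. By Claim~\ref{cl:conclusive}(a) and \eqref{eq:cone}, Claim~\ref{cl:local} applies with $J=I$ to both $q$ and $p$. So the solutions of $\LP_{q'}(B_t)$ and $\LP_p(B_t)$ differ by $o(s_t)$. Then $x_a\ge s_t/d-o(s_t)$, a contradiction.

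In Stage 3, the threshold that defines $\mathcal C_t$ is at most $(\frac12+o(1))\ell$. Each arm $i$ that is not tight at $\Lambda_T$ therefore has $\KL(p_i\|q_i)\le K_i(\Lambda_T)/(1+\eps)$. So its gap under $q$ is positive. The tight arms are the same under $q$ and $p$. Since $h_{\Lambda_T}(B_t)=o(s_t)$, the vector $B_t$ is a nonnegative combination of the tight columns up to $o(s_t)$. Claim~\ref{cl:local}, with $J$ the set of tight columns, gives the same contradiction as in Stage 2.

\emph{Step 3: expectation.}
Fix such an $M$. W.h.p.\ the policy follows the schedule to the end, and has the loss found in Step 1. In all cases it makes only $O(\ell)$ unapproved pulls while $s_t\ge S$. By Lemma~\ref{lm:cautious} and \eqref{eq:S}, the exceptional event contributes $o(\ell)$ to the expected loss. Now use \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lowering all budgets by $r=k\lceil\sqrt\ell\rceil$ lowers $\OPT$ by $O(r)=o(\ell)$. Indeed, run an optimal policy for the original budgets, but only simulate its pulls until the simulated pulls have consumed $r$ of each resource. The expected number of simulated pulls is $O(r)$.

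By Lemma~\ref{lm:cautious}, a pilot that violates \eqref{eq:emp} contributes $o(1)$ to the regret. Otherwise, the instances within $\delta_T$ of the pilot estimate include $p^T$, and they all lie within some $\eta_T=o(1)$ of $p$. By upper semicontinuity, their active sets contain $I$. So $\mathcal P$ contains $p^T$, and all its members have active set $I$. By Lemma~\ref{lm:tailored}, the selected policy has regret at most $(C^*(p)+O(\eps))\ell+1$ on $p^T$. The algorithm does not depend on $\eps$, so we may let $\eps\to0$.
\end{proof}

\subsection{The lower bound}

Fix a consistent algorithm and a generic $p$. Let $N$ count the rewarded pulls. By Lemma~\ref{lm:linear}, $\E_q[\loss(N)]\le T^{o(1)}$ for every generic $q$. We first show that the algorithm obeys the rules of the game.

\begin{lemma}\label{lm:rules}
Under $p$, the following hold w.h.p.
\begin{itemize}
\item[(a)] Fix $w$ and $\delta>0$. As long as $n_{t,i}\le w_i\ell$ for all inactive arms $i$, each active arm $a$ has $n_{t,a}\le(y_a(w)+\delta)T$.
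\item[(b)] Each arm $a$ that is not tight at $\Lambda_T$ has $N_a\ge(1-o(1))\,\ell/(2K_a(\Lambda_T))$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the change of measure from \cite{LR85}. Suppose that, for each arm $i$ with $q_i\ne p_i$, an event $E$ depends only on the first $\alpha_i\ell+1$ entries of stack $i$. The law of large numbers for the log-likelihood ratio of these entries gives
\begin{equation}\label{eq:change}
\textstyle \Pr_p[E]\le o(1)+T^{\sum_i\alpha_i\KL(p_i\|q_i)+o(1)}\,\Pr_q[E].
\end{equation}
We perturb alternatives in two ways. Mixing any outcome into $q_i$ with probability $\theta$ raises $\KL(p_i\|q_i)$ by at most $\ln\frac1{1-\theta}$. Replacing $q$ with $(1-\theta)q+\theta p$ does not raise it, and makes $q$ generic for all but finitely many $\theta\in(0,1)$. Indeed, (G1) is inherited from $p$, and the determinants in (G2) are polynomials in $\theta$ that do not vanish at $\theta=1$.

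(a) Fix $a$. Take $q\in Q(w)$ with an optimal vertex $x$ such that $x_a<y_a(w)+\delta/2$. The active arms and the slacks that are tight at a dual solution are independent, by (G2) for $p$. So a solution of $\LP_q(b)$ is determined by its inactive-arm coordinates. An arbitrarily small change in the mean rewards of the inactive arms therefore makes $x$ the unique solution. These means lie in $(0,1)$, because the divergences are finite. So the change can be made by mixing in outcomes with reward $0$ or $1$ and with the mean consumption of $q_i$. Then mix in a little of $p$. We obtain a generic $q\in Q(w)$ whose solution still has $x_a<y_a(w)+\delta/2$.

Let $E$ be the event that (a) fails for arm $a$. Under $q$, Claim~\ref{cl:clean}(c) shows that $E$ and the clean event force a loss of $\Omega(T)$. So $\Pr_q[E]\le T^{-1+o(1)}$, and \eqref{eq:change} gives $\Pr_p[E]=o(1)$.

(b) Fix $\lambda\in V$, an arm $a$ that is not tight at $\lambda$, and $\alpha<1/(2K_a(\lambda))$. Let $J$ be the tight set of $\lambda$. There is a generic $q$ that differs from $p$ only on $a$, gives $a$ a negative gap at $\lambda$, and has $\alpha\KL(p_a\|q_a)<\frac12$. (To make the gap strictly negative, mix in the outcome with reward $1$ that consumes only time.) Let $E$ be the event that $N_a\le\alpha\ell$ and $\bar N_i\ge\sqrt T/\ell$ for all $i\in J$.

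Under $q$, assume $E$ and the clean event. Write the mean consumption of $q_a$ as $\sum_{i\in J}\gamma_ic_i$, and let $m=\lfloor\sqrt T/\ell^2\rfloor$. Modify $N$ by adding $m$ pulls of $a$, and subtracting $\lceil m\gamma_i\rceil$ pulls of each arm $i\in J$. Then remove $\lceil T^{1/3}\rceil$ more pulls of one arm in $J$. This frees $\Omega(T^{1/3})$ of every resource, whereas the sampling error is $O(T^{1/4})$. So the new vector is feasible. Its reward is larger by $\Omega(m)$, because the gap of $a$ is negative. Hence $\Pr_q[E]\le T^{-1/2+o(1)}$, and \eqref{eq:change} gives $\Pr_p[E]=o(1)$.

Under $p$, consistency and Lemma~\ref{lm:linear} give $D_{\Lambda_T}(N)\le T^{1/3}$ w.h.p. By Claim~\ref{cl:identify}, the event $\{\Lambda_T=\lambda,\ N_a\le\alpha\ell\}$ is therefore contained in $E$, up to probability $o(1)$.
\end{proof}

\xhdr{Nearby instances.}
A \emph{drift} $g$ assigns a vector $g_a\in\{0\}\times\R^{d-1}$ to each active arm, so that $\Pi\sum_ax^*_ag_a=0$. Write $\sum_ax_a^*g_a=-\sum_{i\in I}\gamma_ic_i$, and put
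\[ x_i^T=x_i^*+\frac{\gamma_i}{\sqrt T},\qquad c_a^T=c_a+\frac{x^*_a}{x_a^T}\cdot\frac{g_a}{\sqrt T}. \]
Then $\sum_{i\in I}x_i^Tc_i^T=b$ exactly, where the slack columns are unchanged. Let $p^{g,T}$ be obtained by exponentially tilting the consumption of each active arm so that its mean becomes $c_a^T$. By (G1), this is possible for large $T$. The tilt parameter is $(\Sigma_a^{-1}g_a+o(1))/\sqrt T$, where $\Sigma_a$ is the covariance matrix in (G1). The sequence $(p^{g,T})$ is admissible.

Let $\xi_a(y)$ be the consumption in the first $\lfloor yT\rfloor$ entries of stack $a$, minus $\lfloor yT\rfloor c_a$, divided by $\sqrt T$. On the first $T$ entries of the stacks, the log-likelihood ratio of $p^{g,T}$ to $p$ is
\begin{equation}\label{eq:lan}
\textstyle\sum_a\big(g_a^\top\Sigma_a^{-1}\xi_a(1)-\frac12g_a^\top\Sigma_a^{-1}g_a\big)+o(1)\quad\text{in probability}.
\end{equation}
We use Le Cam's first and third lemmas \cite[Lemma~6.4 and Theorem~6.6]{vdV98} in the following form. Suppose a statistic and the likelihood ratio converge jointly in law under $p$, and the limiting ratio has mean $1$. Then w.h.p.\ events remain so under the alternative. Moreover, the limit law under the alternative is obtained by reweighting with the limiting ratio.

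In particular, Lemma~\ref{lm:rules} holds under $p^{g,T}$. The prices $\Lambda_T$ defined from $p$ and from $p^{g,T}$ agree w.h.p., since w.h.p.\ both minimize $\lambda\cdot(u-\Pi\sum_a\xi_a(x_a^*))$ over $V$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let
\[ L=\sup_{\rho}\ \liminf_{T\to\infty}\ \sup_{|g|\le\rho}\ \regret(p^{g,T})/\ell . \]
It suffices to show $L\ge C^*(p)$, since we can then let $\rho$ grow slowly with $T$. Assume $L<\infty$. Pass to a diagonal subsequence of horizons along which $\limsup\regret(p^{g,T})/\ell\le L$ for every drift $g$. Losses are nonnegative, so Lemma~\ref{lm:linear} gives, for every $g$ and every constant $M'$,
\begin{equation}\label{eq:L}
\limsup\ \E_{p^{g,T}}\big[\min\{M',\,D_{\Lambda_T}(N)/\ell\}\big]\le L.
\end{equation}

\emph{Step 1: a strategy that sees the paths.}
Fix $\eps>0$ and a large $M\ge M_0$. At each time $t$, round each number $n_{t,i}/\ell$, for $i$ inactive, up to a positive multiple of $\eps$. Record the successive distinct weight vectors obtained in this way, until one is conclusive. Suppose that before this, some entry is about to exceed $M$. Then declare an \emph{overflow} of that arm, and end the record with the entrywise maximum of $M_0$ and the last recorded vector. End the record with the same maximum if the run ends first. The latter has probability $o(1)$, by Lemma~\ref{lm:rules}(a) and Claim~\ref{cl:clean}(c).

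The record $\omega$, including any overflow, has finitely many possible values. Let $\xi$ collect the values $\xi_a(y)$ at $y=1$, at $y=x_a^*$, and at the positive reaches of all vectors that can be recorded. Pass to a further subsequence along which $(\xi,\omega)$ converges in law under $p$. In the limit, $\xi$ consists of values of the Brownian motions $W_a$.

Consider the event that $\omega$ begins with a given sequence whose second-to-last vector is $w$. Fix $\delta>0$. By Lemma~\ref{lm:rules}(a), up to probability $o(1)$ this event is determined by the algorithm's random seed, the inactive stacks, and the first $(y_a(w)+\delta)T+1$ entries of each active stack. Let $T\to\infty$ and then $\delta\to0$. In the limit, this event together with the paths up to $y(w)$ is independent of the later increments. So the limiting conditional probabilities $f_\omega(\xi)$ of $\omega$ given $\xi$ define a randomized strategy for a modified game. In this game, the player observes all coordinates of $\xi$ up to $y(w)$.

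By \eqref{eq:lan}, the limiting likelihood ratio is a function of $\xi$. So the limit under $p^{g,T}$ is the play of the \emph{same} strategy $f$ on the paths $W_a(y)+yg_a$. The price $\Lambda$ is not affected by the drift.

\emph{Step 2: its cost.}
Let $w$ be the last vector of $\omega$. By Lemma~\ref{lm:rules}(b), w.h.p.
\[ \cost(w,\Lambda_T)\le D_{\Lambda_T}(N)/\ell+O(\eps)+O(M_0)\cdot\mathbf 1\{\text{overflow}\}. \]
We bound the limiting probability of an overflow, uniformly in $g$. Choose $R$ so that, with probability at least $1-\eps$, all $|W_a|$ are bounded by $R$ on $[0,1]$. At an overflow, the previous vector is not conclusive. By Claim~\ref{cl:conclusive}(c), an increment of length at least $\zeta$ of some $W_a$ is still unobserved. If the observed values of $W$ are bounded by $R$, then each price in $V$ has conditional probability at least some $c'=c'(\zeta,R)>0$.

The overflowing arm has at least $(M-\eps)\ell$ pulls, and it has a positive gap at one of these prices. By \eqref{eq:L}, the overflow probability is at most $\eps+O(L/(c'M))$. Neither $\zeta$ nor $R$ depends on $M$ or $g$, so this is at most $2\eps$ for large $M$. Using \eqref{eq:L} again, the strategy $f$ pays at most $L+O(\eps)$ in expectation under every drift.

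\emph{Step 3: reducing to forecasts.}
This is the averaging argument of Hunt and Stein (see \cite{LR05}). Average the translates of $f$ over the drifts $g$ in a ball of radius $\rho$. Take a weak-$*$ limit point $\bar f$ in $L^\infty$ as $\rho\to\infty$. Being a strategy is a translation-invariant, convex and weak-$*$ closed condition on $(f_\omega)$. The expected payment is linear and weak-$*$ continuous. So $\bar f$ is a strategy that pays at most $L+O(\eps)$ at drift zero. Moreover, $\bar f$ is invariant under adding any drift, almost everywhere.

The paths up to $y$ are equivalent to the slopes $W_a(y_a)/y_a$ and the bridges $W_a(r)-rW_a(y_a)/y_a$, over the arms with $y_a>0$. A drift leaves the bridges unchanged and adds $g_a$ to the slopes. If all $y_a>0$, an invariant function is therefore a function of the bridges and $Z(y)$. If some $y_a=0$, it is a function of the bridges alone, because that arm's drift can compensate for any drifts of the others.

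The bridges are independent of the slopes and of all later increments. So, given all invariant observations up to $y$, the law of the later forecasts and of $\Lambda$ depends only on $Z(y)$, or on nothing if some $y_a=0$. Backward induction over our finite set of weight vectors shows that the bridges do not help the player. Hence $C^*(p)\le L+O(\eps)$. Let $\eps\to0$.

Finally, suppose there is only one active arm, or $|V|=1$ and so $\Pi=0$. Then, even given the full paths up to $y$, the law of the later forecasts and of $\Lambda$ depends only on the current forecast. So no averaging is needed, and the argument applies with $g=0$ alone.
\end{proof}

\section{Related work}

Exact logarithmic constants go back to Lai and Robbins \cite{LR85}. The divergence $K_a$ comes from \cite{BK96}, and bounded rewards are treated in \cite{HT10}. Graves and Lai \cite{GL97} express the constant for structured problems as a linear program with one constraint per confusing alternative. The constraints in Corollary~\ref{cor:main}(b) have this form. Their theory concerns a fixed optimal stationary policy, and has no counterpart of the random price, the half rate or the forecasts.

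BwK was introduced in \cite{BKS18}; see also \cite{AD14}. Flajolet and Jaillet \cite{FJ15} prove logarithmic bounds for a single resource, for deterministic consumption, and under non-degeneracy conditions otherwise. Sankararaman and Slivkins \cite{SS21} prove logarithmic bounds against the best fixed distribution, for $d=2$ and a single optimal arm. The closest paper is by Li, Sun and Ye \cite{LSY21}, who obtain $O(\log T)$ regret for any number of resources when the linear program has a unique non-degenerate solution. They bound regret by the quantity that we call $D_\lambda$, evaluated at the unique price. Lemma~\ref{lm:linear} makes this bound two-sided, and extends it to degenerate budgets by letting the price be random. Their algorithm is efficient and does not need (G1).

When each arm has its own budget, Slivkins \cite{Sli13} obtains logarithmic regret against the optimal policy by running both on the same stacks. His bound averages over the last arm that this policy exhausts, which plays a role similar to our random price. Combes, Jiang and Srikant \cite{CJS15} give asymptotically optimal algorithms for such budgets. Exact constants under a cost constraint with known costs appear in \cite{BKK17}.

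\xhdr{Degeneracy in online allocation.}
In network revenue management, the reward and consumption of a request are seen before it is accepted. Bumpensanti and Wang \cite{BW20} show that degeneracy makes the linear relaxation loose there. They, and Vera and Banerjee \cite{VB21}, obtain bounded loss against the hindsight optimum when the distributions are known. From this line of work we take the hindsight benchmark, and the idea of choosing only actions that the re-solved program uses heavily.

\end{document}
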